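# A Top Cycle Lower Bound for Non-Imposing Pairwise Strategyproof Rules, Without Neutrality or Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandt and Lederer proved that a social choice correspondence (SCC) which depends only on majority margins and is strategyproof under Fishburn's extension must contain the top cycle, provided that it is non-imposing, neutral, and homogeneous. We determine how much more decisive an SCC can be without the last two axioms. Consider all odd electorates, or all even electorates, and $m=3$ or $m\ge5$ alternatives. We show that every non-imposing, pairwise, strategyproof SCC returns dominant sets of a *shifted* majority relation, in which each pairwise contest is decided by a constant threshold. The bound is tight: the finest such SCCs are exactly the top cycles of tie-free shifted relations. For $m\ge5$, it follows that no pairwise strategyproof SCC on these electorates is Pareto-optimal. Both conclusions fail for $m=4$.

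## 1 Introduction

The theorem of Gibbard (1973) and Satterthwaite (1975) needs no symmetry assumptions. With three or more alternatives, non-imposition and strategyproofness alone force a single-valued voting rule to be dictatorial. One way around this result is to allow sets of winners and to let voters compare sets by Fishburn's extension. The *top cycle*, the smallest set whose members all defeat all non-members by majority, is then strategyproof.

Brandt and Lederer (2023) showed that the top cycle is the best one can do among *pairwise* social choice correspondences (SCCs), which depend only on the majority margins. Their Theorem 1 implies that a pairwise strategyproof SCC contains the top cycle if it is non-imposing, neutral, and homogeneous. Their Theorem 2 dispenses with neutrality, but keeps homogeneity and requires every non-empty set to be a possible outcome.

These side conditions matter to a designer who wants small choice sets. Neutrality forbids breaking ties by a fixed order. Requiring every set as an outcome assumes from the start that the rule is sometimes completely indecisive. Homogeneity forbids treating narrow and large victories differently by means of a fixed quota. It is therefore conceivable that a biased or inhomogeneous pairwise rule is strategyproof and yet much more selective than the top cycle. It might, for instance, avoid Pareto-dominated alternatives.

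We show that no such rule exists when there are three or at least five alternatives. Besides pairwiseness, we use only non-imposition and strategyproofness, on the class of all odd or all even electorates. The only way to undercut the top cycle is to give alternatives a constant head start in pairwise contests. If the rule is unanimous, even this freedom shrinks to a fixed way of breaking exact majority ties.

## 2 Related Work

Strategyproofness under Fishburn's (1972) extension goes back to Gärdenfors (1979). The top cycle is known to satisfy it (see, e.g., Brandt and Brill, 2011). Stronger notions lead to dictatorship results (Duggan and Schwartz, 2000; Ching and Zhou, 2002).

The closest work is that of Brandt and Lederer (2023). In addition to the two theorems above, their Remark 3 announces, without proof, that neutral, unanimous, pairwise, strategyproof SCCs return dominant sets if $m\neq4$. Corollary 1 below proves this without neutrality, up to the breaking of majority ties. Their Remark 10 observes that top cycles of shifted majority relations are strategyproof. It also states a converse for suitably neutral SCCs that are *assumed* to depend only on such a relation. Here, the relation is derived from the axioms.

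We borrow several ideas from their proof:

- adding two opposite voters to obtain local consequences of strategyproofness;
- their Condorcet-stability property;
- studying a smallest counterexample and making it nearly transitive.

Their argument then uses majority ties and the fact that unique winners are exactly the Condorcet winners. Neither tool is available under our hypotheses, and Appendices A.4 to A.6 replace this part.

Using a SAT solver, Brandt and Geist (2016) showed that no neutral majoritarian SCC is strategyproof and Pareto-optimal if $m\ge5$. Corollary 2 removes neutrality and allows the use of margins. Unlike their result, it gives no bound on the number of voters. Brandt, Saile, and Stricker (2022) proved an impossibility for all anonymous SCCs, which requires ties in individual preferences. We consider only strict preferences.

## 3 Preliminaries

Let $A$ be a set of $m\ge3$ alternatives. A *profile* $R$ assigns a strict total order $\succ_i$ on $A$ to each voter $i$ of a finite non-empty electorate. The *margin* $g_R(x,y)$ is the number of voters who prefer $x$ to $y$ minus the number who prefer $y$ to $x$.

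Throughout, $\mathcal D$ is either the set of all profiles with an odd number of voters or the set of all profiles with an even number of voters. All margins have the parity of $\mathcal D$. Neither pairwiseness nor strategyproofness links the two classes, so we treat them separately.

A *threshold matrix* $\theta$ assigns an integer of this parity to each ordered pair of distinct alternatives, such that
$$\theta(x,y)+\theta(y,x)\ge2 .$$
It is *sharp* if equality holds for all pairs. We write $x\rhd y$ if $g_R(x,y)\ge\theta(x,y)$. This *shifted majority relation* is asymmetric, and it is a tournament if $\theta$ is sharp.

A non-empty set $X$ is *$\theta$-dominant* if $x\rhd y$ for all $x\in X$ and $y\notin X$. By asymmetry, the $\theta$-dominant sets form a chain. The smallest one is the *shifted top cycle* $\mathit{TC}_\theta(R)$. The usual dominant sets and the usual top cycle $\mathit{TC}$ correspond to $\theta\equiv1$ for odd electorates and $\theta\equiv2$ for even ones.

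### Social Choice Correspondences

An SCC $f$ on $\mathcal D$ maps each profile in $\mathcal D$ to a non-empty subset of $A$. It is

- *pairwise* if $g_R=g_{R'}$ implies $f(R)=f(R')$;
- *non-imposing* if for each $x\in A$ there is $R\in\mathcal D$ with $f(R)=\{x\}$;
- *unanimous* if $f(R)=\{x\}$ whenever all voters rank $x$ first;
- *Pareto-optimal* if it never chooses $y$ when all voters prefer the same alternative $x$ to $y$.

We say that $f$ *refines* $f'$ if $f(R)\subseteq f'(R)$ for all $R$. An SCC is *finest* in a class if no other member of the class refines it.

### Fishburn's Extension and Strategyproofness

For distinct sets $X$ and $Y$, voter $i$ prefers $Y$ to $X$ if she ranks all of $Y\setminus X$ above all of $X$, and all of $Y$ above all of $X\setminus Y$. An SCC is *strategyproof* if no voter can obtain a preferred set by changing her own ranking.

## 4 Results

Our main result bounds the choice sets from below.

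**Theorem 1.** *Let $m=3$ or $m\ge5$, and let $f$ be a non-imposing, pairwise, strategyproof SCC on $\mathcal D$. There is a threshold matrix $\theta$ such that $f(R)$ is $\theta$-dominant for every $R\in\mathcal D$. In particular, $\mathit{TC}_\theta(R)\subseteq f(R)$.*

The proof is in the appendix. The threshold $\theta(x,y)$ is the least margin over $y$ with which $x$ is ever the unique winner. Near the thresholds, we initially know little about $f$. We cannot even assume that it is monotonic. We therefore begin with profiles whose margins are large, and take a smallest dominant cycle that $f$ fails to choose in full.

An alternative that is the only one to defeat some other alternative must be chosen, so it can be weakened without affecting the outcome. We pass the role of the omitted alternative around the cycle. Along the way, we find a pair whose margin can be reversed with no effect, and we keep this pair reversible until its members are the two strongest alternatives. The two orientations of the pair then yield a contradiction. This settles cycles of length at least five. For a cycle of length four, we bring in a fifth alternative. Two extremal arguments finally extend the conclusion to arbitrary margins.

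The bound cannot be improved.

**Theorem 2.** *Let $m=3$ or $m\ge5$. The finest non-imposing, pairwise, strategyproof SCCs on $\mathcal D$ are exactly the rules $\mathit{TC}_\theta$ with $\theta$ sharp.*

*Proof.* Every $\mathit{TC}_\theta$ is pairwise and non-imposing. Its strategyproofness follows by the usual argument. Suppose a voter changes the outcome from $X$ to a preferred set $Y$.

If $Y\setminus X\ne\emptyset$, she cannot have lowered any margin of $X$ over $Y\setminus X$. Since $Y$ is $\theta$-dominant after the change, we get $X\subsetneq Y$. Hence $X$ is also $\theta$-dominant after the change, contradicting the minimality of $Y$. If $Y\subsetneq X$, she cannot have raised any margin of $Y$ over $X\setminus Y$. Then $Y$ was $\theta$-dominant before the change, contradicting the minimality of $X$.

Lowering thresholds can only shrink the shifted top cycle. By Theorem 1, every SCC in the class is thus refined by some $\mathit{TC}_\theta$ with $\theta$ sharp.

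It remains to show that these rules are incomparable. Let $\mathit{TC}_\theta$ refine $\mathit{TC}_{\theta'}$, with $\theta$ and $\theta'$ sharp. At a profile with $g_R(x,y)=\theta'(x,y)$ for all $y\ne x$, both rules return $\{x\}$. So $\theta\le\theta'$, and sharpness gives $\theta=\theta'$. ∎

Unanimity leaves almost no freedom in the thresholds.

**Corollary 1.** *Let $m=3$ or $m\ge5$, and let $f$ be a unanimous, pairwise, strategyproof SCC on $\mathcal D$. There is a fixed asymmetric relation $T$ on $A$ such that $f(R)$ is always a dominant set once majority ties between $T$-related alternatives are broken according to $T$. In particular, $\mathit{TC}(R)\subseteq f(R)$ whenever $R$ has no majority ties.*

*Proof.* For odd electorates, one-voter profiles give $\theta\le1$ in Theorem 1, and hence $\theta\equiv1$. For even electorates, unanimous two-voter profiles give $\theta\le2$, so all thresholds are $0$ or $2$. In both cases, let $T=\{(x,y):\theta(x,y)=0\}$. ∎

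**Corollary 2.** *If $m\ge5$, no pairwise strategyproof SCC on $\mathcal D$ is Pareto-optimal.*

*Proof.* Pareto-optimality implies unanimity. Let $L$ be a ranking of $A\setminus\{a,b\}$. Take one or two copies, according to parity, of each of the rankings $(a,L,b)$, $(L,b,a)$, and $(b,a,L)$. There are no majority ties and the top cycle is $A$. By Corollary 1, all of $A$ is chosen, although the first member of $L$ Pareto-dominates the second. ∎

We close with three remarks.

**Remark 1 (Four alternatives).** For $m=4$ and odd electorates, the uncovered set is pairwise, Pareto-optimal, and strategyproof (Brandt and Geist, 2016; Brandt and Lederer, 2023, Remark 2). It omits one alternative from every strongly connected tournament, however large the margins. So all four statements above fail for $m=4$. Adding one fictitious voter with a fixed ranking gives a counterexample to Theorem 1 for even electorates as well.

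**Remark 2 (The remaining hypotheses).** Non-imposition cannot be dropped. Consider the SCC that discards one alternative with the lowest Borda score, breaking ties by a fixed order. A voter prefers $A\setminus\{y\}$ to $A\setminus\{x\}$ only if she ranks $x$ first and $y$ last. She can then neither raise the score of $x$ nor lower that of $y$. This SCC is therefore pairwise and strategyproof, but it never returns $A$. Using it on one parity class and $\mathit{TC}$ on the other shows that non-imposition must hold within $\mathcal D$.

Pairwiseness is needed because of the omninomination rule. The variable electorate is needed because the Pareto rule is pairwise when the number of voters is fixed (Brandt and Lederer, 2023, Remarks 1 and 11).

**Remark 3 (Large elections).** The thresholds do not depend on the number of voters. Every SCC covered by Theorem 1 therefore contains the ordinary top cycle once all margins exceed a constant in absolute value. If $m$ is fixed and rankings are drawn independently and uniformly, this happens with probability tending to one as the electorate grows.

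## A Omitted Proofs

### A.1 Notation

We use two classical facts.

1. Every skew-symmetric integer matrix whose off-diagonal entries have the same parity is the margin matrix of a profile (McGarvey, 1953; Debord, 1987).
2. Every strongly connected complete relation on at least two elements has a Hamiltonian cycle (Camion, 1959; for relations with ties, see Brandt and Lederer, 2023, Appendix A.2). Consequently, every tournament has a Hamiltonian path.

Fix a non-imposing, pairwise, strategyproof SCC $f$ on $\mathcal D$. We view it as a function of all matrices $g$ of the given parity. The outcome at the current matrix is denoted by $X$, and its members are called *chosen*.

We modify matrices in two ways.

- To *raise $a$ against $b$* is to increase $g(a,b)$ by $2$, and so decrease $g(b,a)$ by $2$. When we raise *until* a condition holds, we stop as soon as it does.
- To *push $y$ by $d$*, where $d\ge0$ is even, is to subtract $d$ from $g(y,v)$ for every $v\ne y$.

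### A.2 Implications of Strategyproofness

**Lemma 1.** *Pushing an unchosen alternative does not change the outcome. If raising $a$ against $b$ changes the outcome from $X$ to $Y\ne X$, then one of the following holds:*

1. *$a\in Y\setminus X$ and $b\in X$;*
2. *$a\in X\cap Y$ and $b\in X\setminus Y$;*
3. *$a\in X\setminus Y$ and $b\in Y\setminus X$.*

*Proof.* Suppose that a push by $2$ or a raise changes $X$ to $Y\neq X$. Let $\varphi$ be $1$ on $Y\setminus X$, $0$ on $X\cap Y$, and $-1$ on $X\setminus Y$. A voter who ranks $X\cup Y$ by non-increasing $\varphi$ prefers $Y$ to $X$, wherever she puts the other alternatives. We can add such a voter and her reverse without changing the margins.

An unchosen alternative can be first in her ranking. Moving it to last place performs the push, which contradicts strategyproofness.

She can perform the raise if she ranks $b$ directly above $a$. This can be arranged if $a$ or $b$ lies outside $X\cup Y$, or if $\varphi(b)-\varphi(a)\in\{0,1\}$. The remaining possibilities are the three listed. ∎

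We record four immediate consequences.

- **(R1)** Margins between unchosen alternatives can be changed freely without affecting the outcome.
- **(R2)** If $a,b\in X$ and raising $a$ against $b$ changes the outcome, then $a$ stays and $b$ leaves.
- **(R3)** If $a$ and $b$ are both chosen before and after such a raise, the outcome is unchanged.
- **(R4)** Let $a,b\in K$ and $K\not\subseteq X$. If all of $K$ is chosen after raising $a$ against $b$, then $a\notin X$ and $b\in X$.

Pushes and (R1) also give
$$f(g)=\{x\}\ \text{ and }\ g'(x,v)\ge g(x,v)\text{ for all }v\quad\Longrightarrow\quad f(g')=\{x\}.\tag{1}$$

Define $\theta(x,y)=\inf\{g(x,y):f(g)=\{x\}\}$. Suppose that $f(g)=\{x\}$, $f(h)=\{y\}$, and $g(x,y)+h(y,x)\le0$. Take a matrix with entry $g(x,y)$ at $(x,y)$ and very large entries elsewhere in rows $x$ and $y$. By (1), its outcome is both $\{x\}$ and $\{y\}$, which is absurd. Together with non-imposition, this shows that $\theta$ is finite and is a threshold matrix.

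For each pair, fix a matrix attaining the infimum. Let $M$ be any even number exceeding the absolute values of all entries of these matrices. We write $x\to y$, and speak of an *arrow*, if $g(x,y)\ge M$. Note that $x\to y$ implies $x\rhd y$.

**Lemma 2.** *If $w\to v$ for all $v\in X\setminus\{w\}$, then $X=\{w\}$. Hence $w\rhd v$ for all $v\neq w$, and no arrow enters $w$.*

*Proof.* Push the unchosen alternatives other than $w$ until $w$ has arrows to all of them. The outcome is still $X$, and it equals $\{w\}$ by (1). The second sentence follows from the definition of $\theta$. ∎

Lemma 2 gives us two tools.

**Protection.** We say that $u$ is *protected by $w$* if $u\to w$ and $w\to v$ for all $v\notin\{u,w\}$. A protected alternative is chosen. Lemma 1 therefore implies:

- **(R5)** As long as $u$ remains protected, the outcome is unaffected by raising a chosen alternative against $u$, or by raising $u$ against an unchosen alternative.

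**Ejection.** Let $a$ and $b$ be chosen, and let $a$ have arrows to all other chosen alternatives. Raise $a$ against $b$ until the outcome changes. This happens no later than when $a\to b$. By (R2), $a$ stays and $b$ leaves. We say that *$a$ ejects $b$*. Afterwards, $g(a,b)<M+2$.

**Lemma 3.** *Let $K$ be a non-empty set. Suppose that every member of $K$ has an incoming arrow and has arrows to all of $A\setminus K$.*

*(a) $X\cap K\ne\emptyset$. If any two members of $X\cap K$ are joined by an arrow, then $|X\cap K|\ge3$.*

*(b) If $X\cap K$ consists of three alternatives $u,v,v'$ with $v\to v'$, then no unchosen $y\in K$ has arrows to both $v$ and $v'$.*

*Proof.* If (a) fails, some member of $K$ has arrows to all other chosen alternatives. This contradicts Lemma 2.

For (b), suppose that such a $y$ exists. Push the other unchosen alternatives until $y$ has arrows to them. Then let $v$ eject $u$. Now $y$ has arrows to all other chosen alternatives, so the outcome is $\{y\}$. But $v$ is chosen. ∎

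**Segments.** A *segment on $\{u,v\}$* is a sequence of matrices with a common outcome, obtained by raising $u$ against $v$ step by step, that starts with $v\to u$ and ends with $u\to v$. We apply later operations to all members of a segment simultaneously. By (R3), the members still have a common outcome after such an operation if $u$ and $v$ are chosen in each of them.

### A.3 Structure of Counterexamples

Let $\lambda\ge M$. A set $K$ is a *$\lambda$-core* of $g$ if $A\setminus K$ can be listed as $z_1,\dots,z_r$ such that $g(v,z_j)\ge\lambda$ for all $j$ and all $v\in K\cup\{z_1,\dots,z_{j-1}\}$. This list is the *tail*. A sufficiently large push sends any unchosen alternative to the end of the tail.

A *$\lambda$-defect* is a matrix together with a $\lambda$-core $K$ such that $K\not\subseteq X$ and some cycle on all of $K$ has all margins at least $\lambda$. Its *size* is $|K|$. We will show that there are no $\lambda$-defects for large $\lambda$.

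For a list $v_1,\dots,v_k$, an integer $s\ge M$ of the given parity, and an even $\varepsilon\ge0$, define *target margins* by
$$h(v_k,v_1)=s+\varepsilon,\qquad h(v_i,v_j)=s+\varepsilon(j-i)\quad\text{for } i<j,\ (i,j)\ne(1,k),$$
and by skew-symmetry.

**Lemma 4.** *Let $K\not\subseteq X$, and let every member of $K$ have arrows to all of $A\setminus K$. Suppose that $(v_1,\dots,v_k)$ is a cycle on all of $K$ with margins at least $s+\varepsilon$. By changing only margins within $K$, we can preserve these properties and ensure that*

- *$g(a,b)\ge h(a,b)$ for all $a\in X\cap K$ and $b\in K$, with equality if $b$ is also chosen;*
- *$v_1$ is chosen and $v_k$ is protected by $v_1$.*

*Proof.* Among the matrices that preserve the properties and differ only within $K$, take one minimizing $\sum_{a,b\in K}|g(a,b)-h(a,b)|$.

If $g(a,b)<h(a,b)$, raising $a$ against $b$ lowers the sum and keeps the cycle margins at least $s+\varepsilon$. So this raise must make all of $K$ chosen, and (R4) shows that $a$ is unchosen. This proves the first claim.

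By Lemma 3(a), there is a least $i$ with $v_i\in X$. If $i>1$, then $v_i$ has arrows to all other chosen alternatives while $v_{i-1}\to v_i$, contradicting Lemma 2. So $v_1$ is chosen. By the first claim, it protects $v_k$. ∎

**Lemma 5.** *For every $\lambda\ge M$ there is $\Lambda\ge\lambda$ with the following property. Let $K$ be a $\Lambda$-core such that*

- *the pairs with margin at least $\Lambda$ form a strongly connected digraph on $K$;*
- *$|g(x,x')|\ge\Lambda$ for all distinct $x,x'\in X\cap K$;*
- *at least two members of $K$ are unchosen.*

*Then there is a $\lambda$-defect of size less than $|K|$.*

*Proof.* Fix $s\ge\lambda$ of the given parity, and let $\Lambda=10ms$.

By Lemma 3(a), the arrows form a non-empty tournament on $X\cap K$. Let $D$ be its top cycle. By strong connectivity, some $y\in K\setminus D$ has margin at least $\Lambda$ over a member of $D$. This $y$ is unchosen. Send the other unchosen members of $K$ to the end of the tail. What remains is the smaller core $K_1=(X\cap K)\cup\{y\}$.

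Push $y$ by at most $\Lambda/2$ so that all its margins have absolute value at least $s$. This is possible because each other alternative rules out at most $s$ even amounts.

Let $K_0$ be the top cycle of the tournament on $K_1$. It contains $y$, since $y$ reaches all of $K_1$. It is not $\{y\}$, by Lemma 2. So $K_0$ has a Hamiltonian cycle $(v_1,\dots,v_k)$. Apply Lemma 4 to it with $\varepsilon=0$. Afterwards, $K_0$ is still not fully chosen, and $v_k$ is protected.

Send the members of $K_1\setminus K_0$ that are now unchosen to the end of the tail. Raise each chosen member of $K_1\setminus K_0$ against $v_k$ until its margin is at least $\lambda$. By (R5), the outcome does not change. Finally, insert a Hamiltonian path of these chosen members, if there are any, between $v_{k-1}$ and $v_k$. This gives a $\lambda$-defect contained in $K_1$. ∎

### A.4 A Forbidden Configuration of Five Alternatives

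**Lemma 6.** *Let $B\ge M$ be even, and let $\{u_1,\dots,u_5\}$ be a $10B$-core with the following arrows:*

- *$u_1\to u_2\to u_3\to u_4$, with margins at most $B$;*
- *$u_1\to u_3$, $u_1\to u_5$, $u_2\to u_4$, and $u_3\to u_5$, with margins at least $10B$;*
- *$u_4\to u_1$, $u_4\to u_5$, and $u_5\to u_2$.*

*Then it is impossible that $u_1$ and $u_2$ are chosen and $u_5$ is not.*

*Proof.* Suppose otherwise. All arrows from the core to the tail survive the pushes below.

**Step 1.** Let $u_2$ eject $u_1$, and push $u_1$ by $6B$. Now $g(u_2,u_1)\ge5B$, and no other arrow has changed. The alternative $u_2$ is chosen and protects $u_5$.

Also $u_3$ is chosen. Otherwise, by Lemma 3(a), the chosen members of the core would be $u_2,u_4,u_5$. The arrows from $u_3$ to $u_4$ and $u_5$ would then contradict Lemma 3(b).

**Step 2.** Let $u_3$ eject $u_2$, and push $u_2$ by $4B$. Now $g(u_3,u_2)\ge3B$, and the arrows are
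$$u_1\to u_3,u_5;\qquad u_2\to u_1,u_4;\qquad u_3\to u_2,u_4,u_5;\qquad u_4\to u_1,u_5;\qquad u_5\to u_2 .$$
The alternative $u_3$ is chosen and protects $u_1$. Lemma 2, applied to $u_1$, shows that $u_4$ is chosen. Lemma 3(b), applied to $u_2$, shows that $u_5$ is chosen. By (R5), raising $u_5$ against $u_1$ produces a segment on $\{u_1,u_5\}$.

**Step 3.** Raise $u_4$ against $u_3$ in all members until some outcome changes. This happens no later than when $u_4\to u_3$. In a member whose outcome has changed, $u_4$ is chosen and $u_3$ is not. In such a member,

- $u_2$ is chosen, by Lemma 2 applied to $u_4$;
- $u_5$ is chosen, by Lemma 2 applied to $u_2$;
- $u_1$ is chosen, by Lemma 3(b) applied to $u_3$, which has arrows to $u_5$ and $u_2$.

So $u_1$ and $u_5$ are chosen in every member, changed or not. All members therefore have the same outcome, and $u_3$ is the only unchosen member of the core.

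Push $u_3$ by $2B$. Then $u_4\to u_3$, while the arrows from $u_3$ to $u_2$ and $u_5$ survive. Now $u_2$ is protected by $u_4$. Raise $u_1$ against $u_2$ until $u_1\to u_2$, which keeps the outcome by (R5).

**Step 4.** Raise $u_5$ against $u_4$ in all members until some outcome changes. At the end of the segment where $u_5\to u_1$, Lemma 2 forces a change no later than when $u_5\to u_4$. At the end where $u_1\to u_5$, the alternative $u_4$ is protected by $u_1$, so the outcome never changes.

Hence some changed member is adjacent to an unchanged one. In the changed member, $u_5$ is chosen and $u_4$ is not, by (R2). By (R3), $u_1$ is not chosen either. But then $u_3$ has arrows to all other chosen alternatives. Lemma 2 gives the outcome $\{u_3\}$, although $u_5$ is chosen. ∎

### A.5 Large Margins

**Lemma 7.** *If $m\neq4$, there is $N\ge M$ such that no $N$-defect exists.*

*Proof.* Suppose not. Let $k$ be the least size for which $\lambda$-defects exist for arbitrarily large $\lambda$. In a defect of size three, every member of the core would be protected, so $k\ge4$.

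Choose $\lambda_0$ such that no $\lambda_0$-defect has size less than $k$, and take $\Lambda$ from Lemma 5. We may enlarge $M$ so that $M\ge\Lambda$. Then:

> **(†)** Let $K$ be an $M$-core of size $k$ that is strongly connected by arrows. If any two chosen members of $K$ are joined by an arrow, then at most one member of $K$ is unchosen.

**Step 1: A normal form.** Let $\varepsilon=4mM$, and let $s\ge100m\varepsilon$ have the given parity. Apply Lemma 4 to a $10s$-defect with a core $K$ of size $k$. By (†), exactly one member $v_j$ is unchosen, and $1<j<k$. Moreover,

- the margins between chosen members equal their targets;
- $g(v_i,v_j)\ge s$ for all $i<j$;
- $g(v_j,v_{j+1})\ge s$.

If $j\ge3$, then $v_1$ is protected by $v_2$. Raise each chosen $v_i$ with $i\ge3$ against $v_1$, up to its target for the list $v_2,\dots,v_k,v_1$. By (R5), the outcome is unchanged. The three properties now hold for the new list, in which the unchosen member has index $j-1$. Repeating this, we may assume that $j=2$.

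**Step 2: The case $k\ge5$.** Put $w_0=v_2$, $w_1=v_1$, and $w_i=v_{i+1}$ for $2\le i\le k-1$. Indices of $w$ are read modulo $k$.

Any interval of length $\varepsilon-2M$ contains an even amount by which a given alternative can be pushed so that it is joined by an arrow to every other member of $K$. Indeed, each other member rules out at most $M$ even amounts. We choose all pushes in this step in this way.

First push $w_0$ by an amount between $s/2$ and $s/2+\varepsilon$. Then any two members of $K$ are joined by an arrow, and

- $w_0$ is the only unchosen member of $K$;
- $w_0\to w_2$, $w_{k-1}\to w_1$, and $g(w_1,w_0)\ge3s/2$;
- $d_i:=g(w_i,w_{i+1})\in[s,s+2\varepsilon]$ for $1\le i\le k-2$;
- $g(w_i,w_j)\ge d_i+\varepsilon$ whenever $i\ge1$, $i+2\le j\le k-1$, and $(i,j)\ne(1,k-1)$.

For $i=1,\dots,k-2$, perform the following *round $i$*.

(a) Let $w_{i+1}$ eject $w_i$.

(b) Push $w_i$ by an amount between $d_i+M$ and $d_i+\varepsilon-M$. Then $w_{i+1}\to w_i$, and $w_i$ keeps its arrows to alternatives of index at least $i+2$.

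(c) Now $w_{i-1}$ is protected by $w_{i+1}$. Raise each chosen $v\in K\setminus\{w_{i-1},w_{i+1}\}$ against $w_{i-1}$ until $v\to w_{i-1}$. By (R5), this keeps the outcome.

We make two additions to (c). In round 1, we raise $w_{k-2}$ against $w_0$ until the margin is at least $2s$. In round 2, we raise $w_0$ against $w_1$ last and keep all intermediate matrices. The arrow $w_1\to w_0$ survives round 1, so these matrices form a segment on $\{w_0,w_1\}$. Later rounds act on the whole segment, and (a) stops as soon as the outcome of some member changes.

We show by induction that the rounds can be performed, and that $w_i$ is the only unchosen member of $K$ after part (a) of round $i$. No alternative is pushed by more than $2s$ in total, so $K$ remains an $M$-core.

At the start of round $i$, only $w_{i-1}$ is unchosen in $K$. The alternative $w_{i+1}$ has had arrows to the alternatives of larger index from the outset. It obtained arrows to $w_0,\dots,w_{i-2}$ in earlier rounds. So (a) is possible. Furthermore,
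$$w_j\to w_{j+2}\quad\text{for all } j \pmod k\tag{2}$$
holds from the end of round 1 on, because these arrows survive (b) and are never weakened in (c). The arrow $w_0\to w_2$ is present from the start. This justifies the protection claimed in (c).

Now consider the moment at which (a) stops. Every pair in $K$ is joined by an arrow, except possibly $\{w_i,w_{i+1}\}$ and, if $i\ge3$, $\{w_0,w_1\}$. The arrows on the other pairs connect $K$ strongly:

- For $i=1$, use the cycle $w_1,w_0,w_2,\dots,w_{k-1}$.
- For $i\ge2$ and odd $k$, the arrows (2) form a Hamiltonian cycle.
- For $i\ge2$ and even $k$, they form two cycles. These are linked in both directions by $w_i\to w_{i-1}$ and $w_{i+1}\to w_{i-2}$.

If $i\le2$, (†) shows that only $w_i$ is unchosen. If $i\ge3$, consider a member whose outcome has changed. If $w_0$ or $w_1$ were unchosen there, both exceptional pairs would contain an unchosen alternative, and (†) would be violated. Hence $w_0$ and $w_1$ are chosen in all members, and all members have the same outcome. Applying (†) to an end of the segment completes the induction.

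After round $k-2$, only $w_{k-2}$ is unchosen in $K$. Both $w_0$ and $w_1$ have arrows to $w_2,\dots,w_{k-3}$. In addition, $w_1\to w_{k-2}$. To see this, note that $w_1$ kept this arrow in round 1, so $g(w_{k-2},w_1)<M+2$ after round 2. Afterwards, $w_{k-2}$ was pushed by at least $s$.

Finally, raise $w_0$ against $w_{k-1}$ in all members until some outcome changes. At the end where $w_0\to w_1$, Lemma 2 forces a change no later than when $w_0\to w_{k-1}$. The argument above applies unchanged with $i=k-1$. So in *every* member, $w_{k-1}$ is now unchosen while $w_0$ and $w_1$ are chosen.

At the end where $w_1\to w_0$, however, $w_1$ has arrows to all other alternatives except $w_{k-1}$. Lemma 2 gives the outcome $\{w_1\}$, a contradiction.

**Step 3: The case $k=4$.** Since $m\ne4$, the tail is non-empty. Call $(a,p,q,r)$ a *square of strength $\sigma$* if these alternatives form a $\sigma$-core, $q$ is unchosen, and the arrows
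$$a\to p\to q\to r\to a,\qquad a\to q,\qquad p\to r$$
have margins at least $\sigma$. By Lemma 3(a), $a$, $p$, and $r$ are chosen. Moreover, $a$ is protected by $p$, and $r$ is protected by $a$.

In the normal form, raise the protected $v_4$ against the unchosen $v_2$ until the margin is at least $s$. Then $(v_4,v_1,v_2,v_3)$ is a square of strength $s\ge1000M$.

*Claim 1. In a square of strength $20M$, no member of the tail is chosen.*

Suppose otherwise. By pushing the unchosen members of the tail, we may assume that its first member $z$ is chosen. Make the following changes in order. Each keeps the outcome by (R5).

1. While $r$ is protected by $a$, raise $r$ against $q$ until $g(r,q)\ge20M$. Then raise $z$ against $r$ until $g(r,z)\le2M$.
2. While $a$ is protected by $p$, raise $z$ against $a$ until $z\to a$. Then raise $p$ against $a$ until $g(a,p)\le2M$.
3. Now $p$ is protected by $r$. Raise $z$ against $p$ until $g(z,p)\ge20M$.

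The result contradicts Lemma 6 with $(u_1,\dots,u_5)=(r,z,a,p,q)$ and $B=2M$. This proves the claim.

We can *turn* a square $(a,p,q,r)$ in which the margins of $p$ over $q$ and over the tail are at least $200M$. First let $r$ eject $p$. By Lemma 3(a), $a$, $q$, and $r$ are chosen. By Lemma 3(b), there is no arrow from $p$ to $r$, so $-M<g(r,p)<M+2$. Then push $p$ by $100M$. The result is the square $(r,a,p,q)$, with $99M\le g(r,p)\le102M$.

Start from a square $(a,p,q,r)$ of strength $s$. Let $B$ be an even bound on the absolute values of all its margins. Using (R5), proceed as follows.

1. Raise $r$ against the protected $a$ until $g(r,a)\ge100B$. Turn to obtain $(r,a,p,q)$.
2. Raise $q$ against the protected $r$ until $g(q,r)\ge100B$. Turn to obtain $(q,r,a,p)$.

Now $a$ is unchosen and, by Claim 1, so is the entire tail. Let $z$ be its first member. Push the other tail members so that $\{a,p,q,r,z\}$ is a $100B$-core. Raise $p$, which is protected by $q$, against $z$ until $g(p,z)\ge100B$. By (R1), we may set $g(z,a)$ between $M$ and $B$.

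Let $p$ eject $r$, and push $r$ by $200M$. The arrows in the five-element core are now
$$p\to q,r,z;\qquad q\to r,a,z;\qquad r\to a,z;\qquad z\to a;\qquad a\to p .$$
Each of $p$ and $a$ has been pushed by $100M$, $r$ has been pushed by $200M$, and $q$ and $z$ have not been pushed. Consequently,

- the margins of $p\to r$, $q\to a$, $q\to z$, $r\to z$, $z\to a$, and $a\to p$ are at most $B$;
- the margins of $q\to r$, $r\to a$, and $p\to z$, and those over the remaining tail, are at least $99B$.

The alternative $p$ is chosen and protects $a$. Also $q$ is chosen. Otherwise, the chosen members of the core would be $p,z,a$, and the arrows from $r$ to $z$ and $a$ would contradict Lemma 3(b). Two cases remain.

*Suppose that $z$ is chosen.* While $a$ is protected by $p$, raise $q$ against $a$ and raise $a$ against $r$, until both margins are at least $10B$. Then raise $z$ against $p$, which is protected by $q$, until $g(z,p)\ge10B$. The outcome is unchanged by (R5). This contradicts Lemma 6 with $(u_1,\dots,u_5)=(q,z,a,p,r)$.

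*Suppose that $z$ is unchosen.* Let $a$ eject $q$, and push $q$ by $20B$. Then $a$, $p$, and $z$ have margins at least $10B$ over $q$, while $q\to r$ survives. Lemma 2, applied to $r$, shows that $p$ is chosen. Lemma 3 shows that $r$ is chosen, since $r$ has arrows to $z$ and $a$. This contradicts Lemma 6 with $(u_1,\dots,u_5)=(p,r,z,a,q)$. ∎

### A.6 Proof of the Main Result

Assume that $m\neq4$. Write $x\unrhd y$ if $y\rhd x$ does not hold. This relation is complete. Its strongly connected components are linearly ordered, and $b\rhd a$ whenever $b$ lies in a higher component than $a$. The $\theta$-dominant sets are the unions of the first few components.

**Lemma 8.** *If $\unrhd$ is strongly connected, then $X=A$.*

*Proof.* Suppose that $X\ne A$. Let $H$ be a Hamiltonian cycle of $\unrhd$, and take $N$ from Lemma 7. Consider all matrices whose outcome is not $A$ and in which $H$ is a cycle of $\unrhd$. Among them, take one maximizing
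$$\sum_{(u,v)\in H}\min\{g(u,v),N\}.$$
Since $A$ is not the core of an $N$-defect, some edge $(y,x)$ of $H$ has $g(y,x)<N$. By maximality, raising $y$ against $x$ gives the outcome $A$. By (R4), $x$ is chosen and $y$ is not.

Now raise $x$ against any $v\notin\{x,y\}$. By (R4), the outcome is still not $A$, and no margin along $H$ decreases. So the new matrix is also a maximizer with $g(y,x)<N$. Again, $x$ is chosen and $y$ is not.

Repeat this until $x\to v$ for all $v\notin\{x,y\}$. Lemma 2 then gives $x\rhd y$, which contradicts $y\unrhd x$. ∎

*Proof of Theorem 1.* Call $(b,a)$ a *cross pair* if $b$ lies in a higher component than $a$. Its *excess* is $g(b,a)-\theta(b,a)\ge0$.

Suppose that some outcome is not $\theta$-dominant. Choose a counterexample with the fewest components and, subject to this, with the least total excess of cross pairs. By Lemma 8, it has at least two components. Let $Z=A\setminus X$, which is non-empty.

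Call a cross pair $(b,a)$ *good* unless $\{b\}$ and $\{a\}$ are consecutive components. Suppose we raise $a$ against $b$ for a good pair. No component splits, and $b$ still reaches $a$ through a third alternative. If the excess was positive, the total excess drops. If it was zero, then $a\unrhd b$ afterwards, and components merge. In either case, the result cannot be a counterexample.

It follows that no good pair lies within $X$ or within $Z$. Indeed, consider the raise for such a pair. If it keeps the outcome, then $X$ is still not $\theta$-dominant, because no margin between $X$ and $Z$ has changed. If it changes the outcome, then (R1) and (R2) show that $a$ is chosen and $b$ is not. Since $b$ reaches $a$, the new outcome is not $\theta$-dominant either.

Hence each of $X$ and $Z$ either lies within one component or consists of two consecutive singleton components. No component meets both sets, since it would then contain all of $A$. So one of the two sets lies entirely above the other. As $X$ is not $\theta$-dominant, $Z$ lies above $X$. Let $b\in Z$ belong to the top component.

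**Case 1: some pair $(b,x)$ with $x\in X$ has positive excess.** Push $b$ by $2$, and restore its margins within $Z$ using (R1). The outcome is still $X$ and $b\rhd x$ still holds, so the result is a counterexample. No component splits, and by minimality none merge. Each pair $(b,x')$ with $x'\in X$ therefore either loses excess, or had excess zero and is reversed into a pair of excess zero. The total excess drops, a contradiction.

**Case 2: all pairs $(b,x)$ with $x\in X$ have excess zero.** Let $a\in X$ belong to the bottom component, and raise $a$ against $b$. The pair $(b,a)$ is good because $m\ge3$, so $\unrhd$ becomes strongly connected. By Lemma 8, the new outcome is $A$. Since $a$ was chosen before the raise, this contradicts (R4). ∎
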